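# An Approximation Scheme for the Convex Hull of a Joint Chance Constraint with Threshold-Monotone Markovian Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vectors satisfying a joint chance constraint with a discrete right-hand side form a nonconvex set, whose convex hull is usually approached through mixing inequalities. We show that the whole hull is tractable, up to any fixed relative change in the risk level, for a large class of dependent distributions. The right-hand side must be generated by an explicitly given finite Markov chain with a fixed number of coordinates, whose transitions pull threshold events back to threshold events. The class contains all stochastically monotone scalar chains and their versions with a fixed number of regimes. For fixed $\varepsilon>0$ and any risk level $\tau$, we construct a polyhedron that lies between the hulls at levels $\tau$ and $(1+\varepsilon)\tau$ and can be separated in polynomial time. We also prove that a polyhedron between these hulls has an extended formulation of polynomial size. For separable costs, a deterministic polynomial algorithm finds a solution of risk at most $(1+\varepsilon)\tau$ that costs no more than the optimum at level $\tau$. Finally, every scenario-based hull is a face of the hull of a scalar monotone chain, and unless P = NP the algorithm cannot be made polynomial in $1/\varepsilon$.

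**Keywords:** Chance constraints, Convex hull, Monotone Markov chain, Separation, Extended formulation, Approximation scheme

## 1 Introduction

A chance-constrained program (CCP) with random right-hand side has the form

$$\min\{c^Tx:\ x\in X,\ \mathbb P(Ax\ge \xi)\ge 1-\tau\},$$

where $\xi$ is a random vector with $d$ rows and $\tau\in(0,1)$. Write $[i,j]=\{i,\dots,j\}$. The distribution enters only through

$$R(y)=\mathbb P(\xi_t>y_t\text{ for some }t\in[1,d]),\qquad \mathcal Y(\tau)=\{y\in\mathbb R^d:R(y)\le\tau\}.$$

We call $R(y)$ the *risk* of $y$. The strongest convex replacement for the chance constraint that is independent of $A$ and $X$ is $\operatorname{conv}\mathcal Y(\tau)$. This paper asks when one can optimize and separate over that set.

### 1.1 Scenario-based polyhedra

When $\xi$ is given by $n$ scenarios, $\mathcal Y(\tau)$ is the projection of an intersection of $d$ mixing sets with a common knapsack constraint. Strong inequalities for one row are known from [1, 6, 13, 15]. Küçükyavuz [13] combined rows by aggregation. Zhao, Huang and Zeng [22] introduced blending inequalities, which give facets involving several rows. Further multi-row inequalities appear in [12, 20].

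For an arbitrary scenario list, this approach meets a complexity barrier. Linear optimization over $\mathcal Y(\tau)$ is NP-hard [15], and it contains the minimum $k$-union problem [5]. Xie and Ahmed [21] obtain bicriteria approximations for covering problems, with a cost factor that grows like $1/\varepsilon$ at risk $(1+\varepsilon)\tau$.

The instances that motivate these studies have more structure. In the lot-sizing experiments of [22], the rows are cumulative demands sampled from a random walk; see [10] for a related model. A scenario formulation does not record this structure, and our aim is to use it.

### 1.2 Structured right-hand sides

Two tractable cases are classical. With independent rows, taking logarithms gives a knapsack constraint [7, 16]. With a log-concave density, $\mathcal Y(\tau)$ is convex [17]. Dynamic programming handles Markov models when decisions may react to the state [18], but here all of $y$ is fixed in advance. We study the following class.

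For a finite set $\Sigma\subset\mathbb Z^r$, an *exceedance set* is a set of the form

$$\{s\in\Sigma: s_i>g_i\text{ for some }i\in[1,r]\},\qquad g\in\mathbb Z^r.$$

Exceedance sets are closed under union and include $\emptyset$ and $\Sigma$. There are at most $(|\Sigma|+1)^r$ of them.

**Definition 1** The vector $\xi$ is *threshold-monotone of dimension $r$* if

$$\xi_t=h_t(S_t),\qquad S_t=F_t(S_{t-1}),\qquad t\in[1,d].$$

Here $\Sigma_0,\dots,\Sigma_d\subset\mathbb Z^r$ are finite, $\Sigma_0=\{S_0\}$, and the random maps $F_t:\Sigma_{t-1}\to\Sigma_t$ are independent. We require that

- under every realization of $F_t$, the preimage of an exceedance set is an exceedance set;
- $\{s\in\Sigma_t:h_t(s)>y\}$ is an exceedance set for every real $y$.

The input lists the sets $\Sigma_t$, the values of $h_t$, the realizations of each $F_t$ with their probabilities, and $\tau$. All data are rational. We write $L$ for the encoding length, including any costs.

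**Example 1** (i) For $r=1$ these are the stochastically monotone chains observed through nondecreasing functions $h_t$. Stochastic monotonicity means that $\mathbb P(S_t>g\mid S_{t-1}=s)$ is nondecreasing in $s$. Inverse-transform sampling converts such a transition matrix into polynomially many nondecreasing maps. Random walks, queue lengths and discretized first-order autoregressions with nonnegative coefficients are of this type.

(ii) Let a regime follow an arbitrary Markov chain on $r$ values. Let a level $x\ge1$ be updated by a random nondecreasing map that may depend on the regime transition. Encoding regime $j$ and level $x$ as $xe_j$ gives dimension $r$. This covers cumulative Markov-modulated demand.

(iii) Take $r$ series, each updated by a nondecreasing function of its own value and a common random input. They have dimension $r$. Identity maps allow several rows per period.

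(iv) Encoding a scalar $x$ as $(x,-x)$ allows two-sided limits and decreasing updates.

For $r\ge2$, Definition 1 is more restrictive than coordinatewise monotonicity of the maps.

### 1.3 Main contributions and outline

Let $H_t=h_t(\Sigma_t)$, and call a vector in $H_1\times\dots\times H_d$ a *plan*. Every point of $\mathcal Y(\tau)$ dominates a plan with the same risk.

**Theorem 1.1** Let $\xi$ be threshold-monotone of dimension $r$, let $\tau\in(0,1)$ and $\varepsilon\in(0,1]$, and put $g=2^{(2r/\varepsilon)^{O(r)}}$.

(i) Given arbitrary costs $c_t:H_t\to\mathbb Q$, a deterministic algorithm finds, in time $g\,L^{O(r)}$, a plan $y$ with $R(y)\le(1+\varepsilon)\tau$. Its cost $\sum_tc_t(y_t)$ is at most that of every plan of risk at most $\tau$.

(ii) There is a polyhedron $\mathcal P$ with

$$\operatorname{conv}\mathcal Y(\tau)\subseteq\mathcal P\subseteq\operatorname{conv}\mathcal Y((1+\varepsilon)\tau)\tag{1}$$

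for which linear optimization and separation take time $g\,L^{O(r)}$.

(iii) Some polyhedron satisfying (1) has an extended formulation with $g\,L^{O(1)}$ inequalities.

The numbers of rows and states are unrestricted, the number of scenarios may be exponential, and $\tau$ may be exponentially small. No stationarity, log-concavity or decay of correlations is assumed. We know of no earlier polynomial algorithm with such a guarantee for this class, even for $r=1$.

The paper is organized as follows.

- In Section 2, we define a relaxation that divides the rows into a bounded number of segments. Within a segment, it counts excursions of the chain that contain a violation.
- In Section 3, we prove that the relaxation contains every plan of risk at most $\tau$.
- In Section 4, we round its points without increasing the cost.
- In Section 5, we derive the algorithms and the compact formulation.
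- In Section 6, we show that the exact hull is as complicated for $r=1$ as for arbitrary scenarios. We also rule out a fully polynomial version of (i), unless P = NP.

Several ingredients are classical. Pulling threshold events back through a monotone chain is Siegmund duality [19]. Counting clusters of rare events is the clumping device of [2]. Our convex functions are Lovász extensions [14], which were connected to mixing sets in [12]. The new step is a convex excursion count that is accurate for plans of small risk and also allows every fractional solution to be decomposed into such plans.

**Remark 1** For a general CCP, $Ax\in\mathcal P$ is a valid relaxation, at least as strong as $Ax\in\operatorname{conv}\mathcal Y((1+\varepsilon)\tau)$. We do not claim to solve CCP with arbitrary side constraints. In particular, the setup costs and capacities in the lot-sizing model of [22] are not separable in $y$, so for that model the theorem supplies cutting planes and bounds.

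## 2 A relaxation derived from excursions

A convex relaxation of the risk permits a very risky plan to be used with a small probability. Such a plan can look attractive because its violation events overlap heavily. We will credit an overlap within a segment only while the chain stays in a known set of small probability. A risky plan can then be cut into small pieces at little loss.

Let $\alpha=1/\lceil 13/\varepsilon\rceil$, and set

$$\eta=\frac{\alpha^{18}\tau}{r^2},\qquad K=\frac{2\tau}{\eta},\qquad \gamma=\frac{\alpha}{4K^2},\qquad \delta=\frac{2\eta}{\alpha^2},\qquad \Delta=\frac{4r\eta}{\alpha^4}.$$

Both $K$ and $1/\gamma$ are integers independent of $\tau$. Append a period $d+1$ with one state, zero cost and $h_{d+1}=0$. No plan violates this row. There is no row $0$.

Let $\mu_t$ be the law of $S_t$, and let $\mathcal U_t$ be the family of exceedance sets of $\Sigma_t$. For a function $u$ on $\Sigma_t$, write $\|u\|=\sum_s\mu_t(s)|u(s)|$. The symbols $\mathbb E_{t,s}$ and $\mathbb P_{t,s}$ refer to the chain started from $s$ at time $t$.

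### 2.1 Checkpoints

For a distribution $\Lambda$ on $\mathcal U_t$, put $u_\Lambda(s)=\mathbb P_{U\sim\Lambda}(s\in U)$. These functions will approximate the probability of a violation from time $t$ onward.

**Lemma 2.1** Let $M=(r/\gamma^2+1)^r$. For each $t\in[1,d]$ one can list a family $\mathcal L_t$ of at most $(M/\gamma+1)^M$ distributions on $\mathcal U_t$ with the following property. If $u(s)=\mathbb P(s\in U)$ for a random $U\in\mathcal U_t$, and $\|u\|\le2\tau$, then some $\Lambda\in\mathcal L_t$ satisfies

$$u_\Lambda\ge u-3\gamma,\qquad \|(u-u_\Lambda)^+\|+\|u_\Lambda\|\le\|u\|+\gamma\tau.\tag{2}$$

**Proof** For each coordinate $i$ and each $j\in[0,r/\gamma^2]$, take the largest set of the form $\{s:s_i>g\}$ whose $\mu_t$-mass is at most $j\gamma\tau/r$. A *grid set* is a union of one such set for each coordinate. There are at most $M$ grid sets. Let $\mathcal L_t$ consist of the distributions that give the grid sets multiples of $\gamma/M$ and put the remaining probability on $\emptyset$.

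If $\mu_t(U)\le\tau/\gamma$, enlarge $U$ to a grid set, adding mass at most $\gamma\tau/r$ per coordinate. Otherwise leave $U$ unchanged. The resulting function $u'$ satisfies $u'\ge u$ and $\|u'\|\le\|u\|+\gamma\tau$.

The second case has probability at most $2\gamma$, by Markov's inequality. In that case replace the set by $\emptyset$. Then round the probabilities of the grid sets down, which moves probability at most $\gamma$ to $\emptyset$. We obtain $\Lambda\in\mathcal L_t$ with $u'-3\gamma\le u_\Lambda\le u'$. Both claims follow, since $(u-u_\Lambda)^++u_\Lambda=\max\{u,u_\Lambda\}\le u'$. □

Let $\mathcal L_0$ and $\mathcal L_{d+1}$ contain only the point mass at $\emptyset$. A *checkpoint* is a pair $(t,\Lambda)$ with $\Lambda\in\mathcal L_t$.

### 2.2 Arcs and their inequalities

An *arc* consists of checkpoints $(p,\Lambda)$ and $(q,\Lambda')$ with $p<q$, and a *budget* $\beta\in\{0,\gamma\tau,2\gamma\tau,\dots,2\tau\}$. It governs the rows in $[p+1,q]$. The following objects depend only on the arc.

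Draw $U\sim\Lambda'$ independently of the chain. For $t\in[p,q]$, let $\bar U_t\in\mathcal U_t$ be the set of states that $F_{t+1},\dots,F_q$ carry into $U$. Put

$$\bar u_t(s)=\mathbb P(s\in\bar U_t),\qquad W=1-u_{\Lambda'}(S_q).$$

Then

$$\mathbb E_{t,s}W=1-\bar u_t(s),\qquad\|\bar u_t\|=\|u_{\Lambda'}\|.\tag{3}$$

For $V\in\mathcal U_t$, let $V^*$ be the union of all $V'\in\mathcal U_t$ with $\mu_t(V'\setminus V)\le\delta$. Each such $V'$ is a union of sets $\{s:s_i>g\}$ obeying the same bound. For fixed $i$ these sets are nested, so $\mu_t(V^*\setminus V)\le r\delta$.

For $t\in[p+1,q]$ define

$$Z_t=\{s:\bar u_t(s)\ge1-\alpha\},\qquad G_t=\{s:\mathbb P(s\in\bar U_t^*\setminus\bar U_t)\ge\alpha^2/2\}.$$

Markov's inequality gives

$$\mu_t(G_t)\le 2r\delta/\alpha^2=\Delta.\tag{4}$$

A violation of row $t$ is *paid* if $S_t\notin Z_t$. The other violations are already accounted for, up to a factor $1-\alpha$, by the checkpoint at $q$. An *excursion* is a maximal interval $J\subseteq[p+1,q]$ such that $S_t\in G_t$ for all $t\in J$.

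We use variables $z_{t,s}$ for $t\in[p+1,q]$ and $s\in\Sigma_t$, where $z_{t,s}=1$ stands for $h_t(s)>y_t$. They obey

$$\begin{aligned}&0\le z_{t,s}\le z_{t,s'}\le1&&\text{if }h_t(s)\le h_t(s'),\\&z_{t,s}=0&&\text{if }h_t(s)=\min H_t\text{ or }s\notin Z_t\cup G_t.\end{aligned}\tag{5}$$

With $\max\emptyset=0$, define for $s\in\Sigma_p$

$$f_z(s)=\mathbb E_{p,s}\Big[W\sum_{\text{excursions }J}\max\{z_{t,S_t}:t\in J,\ S_t\notin Z_t\}\Big].$$

For a set $B$ of pairs $(t,s)$, write $f_B$ for the value at its indicator vector. The function $f_B(s)$ is monotone and subadditive in $B$, and

$$f_z=\int_0^1f_{B_\lambda}\,d\lambda,\qquad B_\lambda=\{(t,s):z_{t,s}>\lambda\}.\tag{6}$$

**Definition 2** A solution $z$ of (5) is *feasible* for the arc if

$$\|f_z\|\le2\eta,\qquad\big\|\big(\bar u_p+(1-\alpha)f_z-u_\Lambda\big)^+\big\|\le\beta.\tag{7}$$

It is *weakly feasible* if

$$\|f_z\|\le3\eta,\qquad\big\|\big(\bar u_p+(1-\alpha)^2f_z-u_\Lambda\big)^+\big\|\le\beta.\tag{8}$$

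A path of arcs from time $0$ to time $d+1$ is *admissible* if it has at most $K$ arcs and total budget at most $(1+\alpha)\tau$.

The relaxation chooses an admissible path and a feasible vector on each of its arcs. Weak feasibility is needed only for the compact formulation.

Each $0$–$1$ solution of (5) corresponds to a unique plan for the rows of the arc. If $H_t=\{x_1<\dots<x_m\}$ and $h_t(s_j)=x_j$, define the cost of row $t$ under $z$ as

$$c_t(x_1)+\sum_{j=2}^m\big(c_t(x_j)-c_t(x_{j-1})\big)(1-z_{t,s_j}).\tag{9}$$

This is affine in $z$ and equals $c_t(y_t)$ at $0$–$1$ points.

We record two estimates. Let $\sigma$ be a stopping time that, when finite, lies in $[p+1,q]$ and satisfies $S_\sigma\notin Z_\sigma$. By (3),

$$\mathbb E_{p,s}[W;\sigma<\infty]=\mathbb E_{p,s}[1-\bar u_\sigma(S_\sigma);\sigma<\infty]\ge\alpha\,\mathbb P_{p,s}(\sigma<\infty).\tag{10}$$

Let $B$ be the support of a $0$–$1$ solution of (5), and let $D_B$ be the event that it has a paid violation. By (5), every paid violation lies in an excursion. Hence

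$$\alpha\,\mathbb P_{p,s}(D_B)\le\mathbb E_{p,s}[W;D_B]\le f_B(s).\tag{11}$$

## 3 Validity of the relaxation

**Theorem 3.1** If a plan $y$ has $R(y)\le\tau$, then $z_{t,s}=\mathbf 1[h_t(s)>y_t]$ is feasible on every arc of some admissible path.

**Proof** We construct the path from right to left, starting at time $d+1$.

Suppose the current checkpoint is $(q,\Lambda')$, and draw $U\sim\Lambda'$. Define $\bar U_t$ as above for all $t\le q$. Let $\tilde U_t$ be the set of states at time $t$ whose trajectory either violates a row in $[t,q-1]$ or ends in $U$. By Definition 1, $\tilde U_t\in\mathcal U_t$, and it contains $\bar U_t$. Put $\tilde u_t(s)=\mathbb P(s\in\tilde U_t)$ and

$$\kappa_t(s)=\tilde u_t(s)-\bar u_t(s)=\mathbb E_{t,s}\big[W;\ \text{a row in }[t,q-1]\text{ is violated}\big].$$

Let $p$ be the largest $t\in[1,q-1]$ with $\|\kappa_t\|>\eta$, or $0$ if there is none. If $p\ge1$, obtain $\Lambda$ from Lemma 2.1 applied to $\tilde u_p$. If $p=0$, use the unique checkpoint at time $0$ and stop. Let $\beta$ be $\|(\tilde u_p-u_\Lambda)^+\|$ rounded up to a multiple of $\gamma\tau$.

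*The path is admissible.* Let $u^y_t(s)$ be the probability of a violation in $[t,d]$ when the chain starts from $s$ at time $t$. Let $m_j$ be the value of $\|\kappa_p\|$ at step $j$. We show by induction that at each step $j\le K$,

$$u_{\Lambda'}\ge u_q^y-3(j-1)\gamma,\qquad\|u_{\Lambda'}\|\le\sum_{i<j}m_i+(j-1)\gamma\tau.\tag{12}$$

Both inequalities hold for $j=1$. The first one and $R(y)\le\tau$ imply

$$m_j\le\mathbb P(\text{the last violated row lies in }[p,q-1])+3K\gamma\tau.$$

These events are disjoint for different steps, so

$$\sum_{i\le j}m_i\le\tau+3K^2\gamma\tau=(1+3\alpha/4)\tau.\tag{13}$$

Therefore $\|\tilde u_p\|=\|u_{\Lambda'}\|+m_j\le2\tau$, and Lemma 2.1 does apply. Also $\tilde u_p\ge u_p^y-3(j-1)\gamma$. Thus (2) gives (12) for the next step.

Every step with $p\ge1$ has $m_j>\eta$, and $K\eta=2\tau$. By (13), the construction reaches time $0$ within $K$ steps. The second inequality in (2), which is trivial when $p=0$, gives

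$$\beta\le\|u_{\Lambda'}\|-\|u_\Lambda\|+m_j+2\gamma\tau.$$

The norms telescope, and both end checkpoints have norm zero. The total budget is therefore at most $(1+3\alpha/4)\tau+2K\gamma\tau\le(1+\alpha)\tau$.

*The vector $z$ satisfies (5).* Fix an arc and $t\in[p+1,q]$. By the choice of $p$, and since $\kappa_q=0$,

$$\mathbb E\,\mu_t(\tilde U_t\setminus\bar U_t)=\|\kappa_t\|\le\eta.$$

Hence $\tilde U_t\subseteq\bar U_t^*$, except with probability at most $\eta/\delta=\alpha^2/2$. The definition of $G_t$ now gives

$$\kappa_t(s)\le\alpha^2\qquad\text{for all }s\notin G_t.\tag{14}$$

Suppose $h_t(s)>y_t$. If $t=q$, then $u^y_q(s)=1$, and (12) gives $s\in Z_q$. If $t<q$ and $s\notin Z_t$, then $\kappa_t(s)=1-\bar u_t(s)>\alpha$, so $s\in G_t$. The other conditions in (5) hold for every plan.

*The vector $z$ satisfies (7).* Consider the excursions that contain a paid violation. Let $\sigma_i$ be the time of the first paid violation in the $i$-th of them, or $\infty$ if there is none. These are stopping times. With $a_i(s)=\mathbb E_{p,s}[W;\sigma_i<\infty]$, we have $f_z=\sum_ia_i$.

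No violation at time $q$ is paid. Therefore

$$a_1(s)\le\mathbb E_{p,s}\,\kappa_{p+1}(S_{p+1})\le\kappa_p(s),\qquad\|a_1\|\le\eta.$$

If $\sigma_{i+1}<\infty$, the chain leaves the sets $G_t$ between $\sigma_i$ and $\sigma_{i+1}$. Apply the strong Markov property at the first such time. By (14) and (10),

$$a_{i+1}(s)\le\alpha^2\,\mathbb P_{p,s}(\sigma_i<\infty)\le\alpha\,a_i(s).$$

So $(1-\alpha)f_z\le a_1$. It follows that $\|f_z\|\le2\eta$ and $\bar u_p+(1-\alpha)f_z\le\tilde u_p$. This proves (7). □

## 4 Strength of the relaxation

A threshold set $B_\lambda$ may have large risk when $\lambda$ is small. The next lemma replaces the threshold sets by plans that all have small effect. A *random plan with mean $z$* is a random $0$–$1$ solution of (5) whose expectation is $z$. We identify it with its support.

**Lemma 4.1** Let $z$ be weakly feasible for an arc. There are a random plan $B$ with mean $z$ and a function $e\ge0$ on $\Sigma_p$ such that

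$$\|f_B\|\le\frac{2\Delta}{\alpha}\ \text{ for every outcome},\qquad\mathbb E f_B\le\frac{f_z}{1-\alpha}+e,\qquad\|e\|\le3\alpha\eta.$$

The distribution of $B$ has polynomially many outcomes.

**Proof** For $\lambda>\alpha$, monotonicity and (6) give $\|f_{B_\lambda}\|\le3\eta/\alpha$.

For $\lambda\le\alpha$, cut $B_\lambda$ into pieces consisting of consecutive periods. Scan from left to right, and close the current piece $C$ as soon as $\|f_C\|\ge\Delta+\Delta/\alpha$. The last piece may be smaller. By (4), one period adds at most $\Delta$ to the norm, so every piece has norm at most $2\Delta+\Delta/\alpha$.

Let $n_\lambda$ be the number of pieces, and put $e_\lambda=\sum_Cf_C-f_{B_\lambda}\ge0$. A cut after period $t$ increases the number of counted excursions by at most one, and only if $S_t\in G_t$. Thus $\|e_\lambda\|\le(n_\lambda-1)\Delta$, and

$$(n_\lambda-1)(\Delta+\Delta/\alpha)\le\sum_C\|f_C\|\le\|f_{B_\lambda}\|+(n_\lambda-1)\Delta.$$

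Consequently

$$n_\lambda-1\le\frac{\alpha}{\Delta}\|f_{B_\lambda}\|,\qquad\|e_\lambda\|\le\alpha\|f_{B_\lambda}\|.$$

In particular, $\int_0^\alpha n_\lambda\,d\lambda\le\alpha+3\alpha\eta/\Delta<1$.

Now make two independent choices.

- Choose $\lambda$ uniformly from $(\alpha,1)$.
- Choose a level $\lambda'\in(0,\alpha)$ and a piece $C$ of $B_{\lambda'}$, giving each piece probability $d\lambda'$. With the remaining probability take $C=\emptyset$.

Set $B=B_\lambda\cup C$. In each period, $B$ agrees with a threshold set of $z$, so it satisfies (5).

A pair $(t,s)$ lies in $C$ with probability $\min\{z_{t,s},\alpha\}$. If $z_{t,s}\le\alpha$, it never lies in $B_\lambda$. If $z_{t,s}>\alpha$, it is missing from $B$ with probability $\frac{1-z_{t,s}}{1-\alpha}(1-\alpha)$. In both cases it lies in $B$ with probability $z_{t,s}$.

By subadditivity,

$$\|f_B\|\le3\eta/\alpha+2\Delta+\Delta/\alpha\le2\Delta/\alpha$$

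and

$$\mathbb Ef_B\le\frac1{1-\alpha}\int_\alpha^1f_{B_\lambda}\,d\lambda+\int_0^\alpha(f_{B_\lambda}+e_\lambda)\,d\lambda.$$

Take $e=\int_0^\alpha e_\lambda\,d\lambda$. There are polynomially many distinct threshold sets, each with at most $d+1$ pieces, which proves the last claim. □

Fix an admissible path with weakly feasible vectors on its arcs. For a plan $y$, let $R^+(y)\ge R(y)$ be the probability that the chain violates a row or visits one of the sets $Z_t$ belonging to this path.

**Lemma 4.2** If the plans on the arcs are drawn independently by Lemma 4.1, then $\mathbb E R^+(y)\le(1+11\alpha)\tau$.

**Proof** Put $\omega=(1-\alpha)^{-3}$. At a checkpoint $(p,\Lambda)$, let $w_p(s)$ be the probability of a violation or a visit to some $Z_t$ after time $p$, starting from $s$. This probability is averaged over the random plans. We prove from right to left that

$$w_p\le\omega u_\Lambda+v_p,\qquad v_p\ge0,\qquad\|v_p\|\le\sum_{\text{arcs after }p}(\omega\beta+3\alpha\eta).\tag{15}$$

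At time $d+1$ all terms vanish.

Consider the arc from $(p,\Lambda)$ to $(q,\Lambda')$, and condition on its plan $B$. Let $\sigma$ be the first time in $[p+1,q]$ at which a row is violated or $S_t\in Z_t$. The later plans are independent of $B$. By induction and (3), the conditional value of $w_p(s)$ is at most

$$\begin{aligned}&\mathbb P_{p,s}(\sigma<\infty)+\mathbb E_{p,s}[\omega u_{\Lambda'}(S_q)+v_q(S_q);\ \sigma=\infty]\\&\qquad\le\omega\bar u_p(s)+\mathbb E_{p,s}[1-\omega\bar u_\sigma(S_\sigma);\ \sigma<\infty]+\mathbb E_{p,s}v_q(S_q).\end{aligned}$$

If $S_\sigma\in Z_\sigma$, the integrand of the middle term is nonpositive. Otherwise a paid violation occurs at $\sigma$, and the integrand is at most $1-\bar u_\sigma(S_\sigma)$. By (10) and (11), the middle term is at most $f_B(s)$.

Averaging over $B$ gives

$$w_p(s)\le\omega\big(\bar u_p(s)+(1-\alpha)^2f_z(s)\big)+e(s)+\mathbb E_{p,s}v_q(S_q).$$

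The last term has norm $\|v_q\|$, so (8) yields (15).

At time $0$ we have $u_\Lambda=0$. Since $\alpha\le1/13$,

$$\mathbb ER^+(y)\le\frac{1+\alpha}{(1-\alpha)^3}\,\tau+3\alpha\eta K\le(1+5\alpha)\tau+6\alpha\tau.\qquad\square$$

We need one outcome that is good in both risk and cost. We use two published inequalities.

- *Efron–Stein* [8]. If changing any one of $k$ independent variables changes a function by at most $b$, then its variance is at most $kb^2$.
- *Feige* [9]. If $X_1,\dots,X_k$ are independent and nonnegative, with $\mathbb EX_j\le1$ for every $j$, then $\mathbb P(\sum_jX_j<\sum_j\mathbb EX_j+1)\ge1/13$.

**Theorem 4.3** Given an admissible path, weakly feasible vectors $z$ on its arcs, and separable costs, there is a plan of risk at most $(1+\varepsilon)\tau$ whose cost is at most the cost (9) of $z$. For rational data it can be computed deterministically from the arc data in time $2^{O(K)}$ times a polynomial.

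**Proof** Draw the plans as in Lemma 4.2. Their expected total cost is the cost of $z$.

The event defining $R^+$ is the union of a fixed event and the events $D_B$ of the arcs. By (11) and Lemma 4.1, changing the outcome on one arc changes $R^+$ by at most

$$b=2\Delta/\alpha^2=8r\eta/\alpha^6.$$

Our parameters give $b\le\alpha\tau$ and $Kb^2=128\alpha^6\tau^2$.

Let $X_j$ be the cost on arc $j$ minus the least cost among its outcomes. Choose $j^*$ maximizing $\mathbb EX_j$, and fix a cheapest outcome on that arc. This saves $\mathbb EX_{j^*}$ in expected cost. Apply Feige's inequality to the remaining variables, divided by $\mathbb EX_{j^*}$. With probability at least $1/13$, the total cost is at most the cost of $z$. If $\mathbb EX_{j^*}=0$, this holds with probability one.

After fixing that outcome, the mean of $R^+$ is at most $(1+12\alpha)\tau$. By the Efron–Stein and Chebyshev inequalities,

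$$\mathbb P\big(R^+>(1+13\alpha)\tau\big)\le128\alpha^4<1/13.$$

Some outcome therefore meets both bounds, as $13\alpha\le\varepsilon$.

For the algorithm, note that $f_B$ is computable by a backward recursion. Its state is $(t,S_t)$ together with one bit recording whether the current excursion has been counted. So the distributions in Lemma 4.1 can be listed in polynomial time.

Treat the arcs in turn. With the other distributions fixed, the expected cost and $\mathbb ER^+$ are linear in the distribution on the current arc. The coefficients of $\mathbb ER^+$ are obtained by multiplying averaged substochastic transition matrices. By Carathéodory's theorem, reduce the current distribution to at most three outcomes while preserving both expectations.

The existence argument still applies after all these reductions. It remains to examine at most $3^K$ plans. Encoding lengths grow by at most a factor $2^{O(K)}$ during the reductions. □

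## 5 Optimization, separation and a compact formulation

**Proof of Theorem 1.1(i)** There are at most $g\,d^2$ arcs. For each arc, compute the laws of the sets $\bar U_t$ backward in time. This takes time $gL^{O(r)}$ and determines $\bar u_t$, $Z_t$ and $G_t$.

The feasible vectors of an arc form a polytope with a polynomial separation algorithm. To see this, order the coordinates, let $B_i$ consist of the first $i$ of them, and put

$$\ell_z(s)=\sum_iz_i\big(f_{B_i}(s)-f_{B_{i-1}}(s)\big).$$

This linear form replaces each maximum in $f_z(s)$ by its first term in the chosen order. Hence $\ell_z(s)\le f_z(s)$, with equality when the order sorts $z$ decreasingly.

Thus (7) is equivalent to a system of linear inequalities, indexed by an order and by the subset of $\Sigma_p$ on which the positive part is retained. They have polynomial encoding length, and sorting $z$ finds a violated one. By the equivalence of separation and optimization for rational polyhedra [11], we can minimize (9) on every arc or detect that the arc has no feasible vector.

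Find a cheapest admissible path by dynamic programming over the checkpoint, the number of arcs used, and the budget used. By Theorem 3.1, its cost is at most that of any plan of risk at most $\tau$. Now apply Theorem 4.3. □

**Proof of Theorem 1.1(ii)** Let $y(z)\in\mathbb R^d$ have as its $t$-th entry the expression (9) with $c_t$ the identity. Define

$$\mathcal P=\operatorname{conv}\{y(z):z\text{ is feasible along an admissible path}\}+\mathbb R^d_+.$$

This is a rational polyhedron whose vertices have encoding length at most $gL^{O(1)}$. Theorem 3.1 gives the first inclusion in (1).

The second inclusion is trivial if $(1+\varepsilon)\tau\ge1$. Otherwise $\operatorname{conv}\mathcal Y((1+\varepsilon)\tau)$ is a polyhedron with recession cone $\mathbb R^d_+$, so it is described by inequalities $c^Ty\ge c_0$ with $c\ge0$. Theorem 4.3, applied to the cost $c^Ty$, shows that each is valid for $\mathcal P$.

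The path algorithm optimizes linear functions over $\mathcal P$. Separation follows from [11]. □

For (iii) we use sparsification of coverage functions by importance sampling, as in [3], and include the argument.

**Proof of Theorem 1.1(iii)** Fix an arc and $s\in\Sigma_p$. We may write

$$f_z(s)=\sum_Ew_E\max_{i\in E}z_i,$$

where $E$ ranges over some nonempty sets of coordinates and $w_E>0$. Let $m$ be the number of coordinates that occur. If $m=0$, there is nothing to approximate.

Sample $E$ with probability

$$p_E=\frac{w_E}{m}\sum_{i\in E}\frac1{f_{\{i\}}(s)}.$$

These probabilities sum to one. For any set $B$, the variable $(w_E/p_E)\mathbf 1[E\cap B\ne\emptyset]$ has mean $f_B(s)$ and is at most $mf_B(s)$. By Chernoff's bound and a union bound over $2^m$ sets, some sample of size $O(m^2/\alpha^2)$ estimates every $f_B(s)$ within a factor $1\pm\alpha/2$.

Divide the estimate by $1+\alpha/2$ and integrate over threshold sets. We obtain a nonnegative combination $f'_z(s)$ of polynomially many maxima, with

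$$(1-\alpha)f_z(s)\le f'_z(s)\le f_z(s)\qquad\text{for all }0\le z\le1.$$

Replace $f$ by $f'$ in (7). The resulting polytope contains all feasible vectors and contains only weakly feasible ones. It has a polynomial-size formulation, with one auxiliary variable for each maximum and each positive part.

Finally, send a unit flow through the network of the dynamic program. On each arc, impose its formulation scaled by the flow on that arc, as in disjunctive programming [4]. Let $y$ dominate the sum of the correspondingly scaled contributions $y(z)$. By flow decomposition, the projection is the polyhedron defined like $\mathcal P$, with $f'$ in place of $f$. Theorems 3.1 and 4.3 again give (1). □

## 6 Necessity of the risk tolerance

At $\varepsilon=0$, monotonicity gives no simplification of the hull.

**Theorem 6.1** Let $\mathcal Y(\tau)\subseteq\mathbb R^d$ be defined by any list of $n$ rational scenarios with positive rational probabilities and a rational $\tau\in(0,1)$. One can construct in polynomial time a threshold-monotone vector of dimension $1$ with $d+1$ rows, and a level $\tau'\in(0,1/2)$, whose feasible set satisfies

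$$\mathcal Y'(\tau')\cap\{y_{d+1}=0\}=\mathcal Y(\tau)\times\{0\}.$$

Moreover, $\operatorname{conv}\mathcal Y(\tau)\times\{0\}$ is a face of $\operatorname{conv}\mathcal Y'(\tau')$.

**Proof** Let $D$ be a common denominator of $\tau$ and the scenario probabilities, and let $\rho=1/(4ndD)$. In each row, rank the scenarios from $1$ to $n$ by nondecreasing value. Let $\phi_t(j)$ be the rank in row $t$ of the scenario that has rank $j$ in row $t-1$. Let $\pi_k$ be the probability of the scenario of rank $k$ in row $1$.

The chain has states $[0,n+1]$, with $0$ and $n+1$ absorbing. Any probability not assigned below goes to state $n+1$.

- $S_1=0$ with probability $1/2$, and $S_1=k\in[1,n]$ with probability $\pi_k\rho^{\,n+1-k}/2$.
- For $t\in[2,d]$, state $k\in[1,n]$ moves to $\phi_t(j)$ with probability $\rho^{\,n+j-\phi_t(j)}$, for every $j\in[k,n]$.
- At time $d+1$, state $k\in[1,n]$ moves to $0$ with probability $\rho^k$.

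The assigned probabilities sum to at most one. The transitions assigned to a rank dominate, term by term, those assigned to the next rank. So the chain is stochastically monotone.

For $t\le d$, let $h_t(k)$ be the value of rank $k$ in row $t$, with $h_t(0)=h_t(1)$ and $h_t(n+1)=h_t(n)$. Let $h_{d+1}$ be $0$ at state $0$ and $1$ elsewhere.

Consider a trajectory through ranks $k_1,\dots,k_d$ that ends at $0$, and write $k_t=\phi_t(j_t)$ with $j_t\ge k_{t-1}$. Its probability is

$$\tfrac12\,\rho^{\,nd+1}\,\pi_{k_1}\,\rho^{\sum_{t=2}^d(j_t-k_{t-1})}.$$

The trajectories with $j_t=k_{t-1}$ for all $t$ reproduce the $n$ scenarios. After division by $\rho^{nd+1}/2$, all others have total weight at most

$$(1-\rho)^{-(d-1)}-1\le2d\rho<1/D.$$

If $y_t<h_t(1)$ for some $t$, both risks equal one. Otherwise

$$1-R'(y,0)=\tfrac12+\tfrac12\rho^{\,nd+1}\big(1-R(y)+\zeta(y)\big),\qquad0\le\zeta(y)<1/D.$$

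Choose $\tau'$ by $1-\tau'=\frac12+\frac12\rho^{nd+1}(1-\tau)$. Both $R(y)$ and $\tau$ are multiples of $1/D$. Hence $R'(y,0)\le\tau'$ exactly when $R(y)\le\tau$. The inequality $y_{d+1}\ge0$ is valid for $\mathcal Y'(\tau')$, which gives the face. □

Together with [15], this shows that exact linear optimization is NP-hard for $r=1$. The construction uses exponentially small probabilities. A different one shows that an inverse-polynomial tolerance is also too small.

**Theorem 6.2** Unless P = NP, no algorithm achieves the guarantee of Theorem 1.1(i) in time polynomial in $L$ and $1/\varepsilon$, even for $r=1$.

**Proof** Take a graph on $[1,n]$ and a clique size $k\in[2,n]$. Let $\rho=1/(8n^6)$, and let $a_v$ count the edges with both ends greater than $v$.

Let $\xi_t$ be the sum of the first $t$ of $n$ independent increments. Increment $v$ has the following values, with probabilities proportional to their weights:

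- value $0$, with weight $1$;
- a *long jump* $n+v$, with weight $\rho-a_v\rho^2$;
- a *short jump* $v-u$, with weight $\rho$, for each edge $uv$ with $u<v$.

A trajectory has probability equal to the product of its weights divided by a normalizing constant $\Gamma\le e^{n^2\rho}\le2$.

Let $c_t(y_t)$ be $0$, $1$ or $n+1$ according as $y_t$ is below, equal to or above $n+t$. For $|T|=k$, put $y^T_t=n+t-1+\mathbf 1[t\in T]$. This plan costs $k$, and every plan of cost at most $k$ is dominated by some $y^T$.

We compute the weight of the trajectories that do not violate $y^T$. Those with at most two jumps, all short, never violate it. Let $w_0$ be their total weight, which is independent of $T$.

A long jump after an earlier jump always causes a violation. A first long jump at $v$ is allowed exactly when $v\in T$. A subsequent short jump $t-u$ is then allowed exactly when $u>v$, or when $u=v$ and $t\in T$. If $b_v$ counts the neighbors of $v$ in $T$ that exceed $v$, these trajectories contribute

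$$\sum_{v\in T}(\rho-a_v\rho^2)\big(1+\rho(a_v+b_v)\big)=k\rho+e(T)\rho^2-\rho^3\sum_{v\in T}a_v(a_v+b_v).$$

Here $e(T)$ is the number of edges inside $T$, and the last sum is at most $n^5$. Trajectories with three or more jumps have total weight at most $2n^6\rho^3$. Therefore

$$\big|\Gamma(1-R(y^T))-w_0-k\rho-e(T)\rho^2\big|\le\rho^2/4.$$

Define $\tau$ by

$$\Gamma(1-\tau)=w_0+k\rho+\Big(\tbinom k2-\tfrac14\Big)\rho^2.$$

If $T$ is a clique, then $0<R(y^T)\le\tau$. We may thus assume $\tau\in(0,1)$. If $T$ is not a clique, then $R(y^T)\ge\tau+\rho^2/4$. With $\varepsilon=\rho^2/4$, the algorithm returns a plan of cost at most $k$ exactly when the graph has a $k$-clique. □

## 7 Conclusion and future research

For threshold-monotone right-hand sides, the exact convex hull of a joint chance constraint is as complicated as for an arbitrary scenario list. Once the dimension is fixed and any fixed relative tolerance in the risk is allowed, it admits polynomial optimization, polynomial separation and a compact formulation.

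Three questions remain. First, the constants in Theorem 1.1 are far too large for direct implementation, and it would be useful to test the excursion relaxation with a few checkpoints chosen from an incumbent solution. Second, our rounding changes plans between consecutive periods, so setup costs and capacities need another argument. Third, we do not know whether the theorem extends from chains to tree-structured dependence.
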